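\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bF}{\boldsymbol{\Phi}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\tS}{\tilde{\bS}}
\newcommand{\tF}{\tilde{\bF}}
\newcommand{\tn}{\tilde{\bn}}
\newcommand{\tmu}{\tilde{\bmu}}
\newcommand{\te}{\tilde{\boldsymbol{\varepsilon}}}
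\newcommand{\eX}{\breve{\bX}}
\newcommand{\en}{\breve{\bn}}
\newcommand{\emu}{\breve{\bmu}}
\newcommand{\hY}{\hat{\bY}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\bf\large A Short Proof of the Corrected Solution of the Multi-Period Portfolio Choice Problem for an Exponential Utility in a Gaussian VAR(1) Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider an unconstrained investor with an exponential utility of terminal wealth. The riskless rate is deterministic, and the asset returns together with their predictors form a non-degenerate Gaussian VAR(1) process. Bodnar, Parolya and Schmid (2012) stated the optimal weights for this model. We show that their theorem is false as printed, and we give a short proof of a corrected version in the same generality. The correction is a single substitution in their formulas. The proof rests on one observation: apart from a wealth factor and a constant, the value function is the conditional density of the future excess returns at zero. Optimality and uniqueness then follow from one Gaussian integral. For a constant riskless rate the printed formulas are recovered exactly if there are no predictors, and also if zero-cost contracts paying the predictors can be traded in every period but the last.
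\end{abstract}

\section{Introduction}

For one period and normally distributed returns, maximizing the expectation of
\begin{equation}\label{utility}
U(W)=-e^{-\alpha W},\qquad \alpha>0,
\end{equation}
is a mean-variance problem in the sense of Markowitz (1952). The optimal position is proportional to the inverse covariance matrix times the vector of expected excess returns. With several periods and predictable returns, the investor must also hedge against changes in later investment opportunities. Since Mossin (1968), Samuelson (1969) and Merton (1969), the usual tool for multi-period problems has been dynamic programming.

Bodnar, Parolya and Schmid (2012), BPS for short, applied this tool to the utility (\ref{utility}) when $k$ asset returns and $p$ non-traded predictors follow a Gaussian vector autoregression of order one. Their Theorem 1 lists the weights for every period. Its proof evaluates the moment generating function of a quadratic form in normal variables and carries the resulting coefficients backwards in time.

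That theorem cannot be proved as it stands. Equation (19) of BPS imposes $k+p$ linear conditions on $k$ weights, and for $p\ge1$ it has in general no solution. The weights derived from it can be worse than holding no risky asset at all. In addition, the time index of the riskless rate is shifted by one period. Here and below we refer to the 2012 preprint. We have not examined the journal version of 2015.

We therefore prove a corrected theorem for the same model, with any $k$, $p$ and horizon, time-dependent positive definite error covariances, and a time-dependent deterministic riskless rate. At each date the investor should solve the \emph{one-period} problem in which all remaining excess returns are treated as separate assets, and hold the part that belongs to the coming period. Written out, this rule has the same form as the weights of BPS, with one vector replaced by a conditional mean.

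The proof is short because the coefficients of the value function are never computed. The value function is a multiple of a marginal density, so the backward step amounts to Tonelli's theorem. No matrix recursion, duality argument or integrability condition on the strategies is needed.

Section 2 contains Theorem 1, its proof and three corollaries. Section 3 compares the optimal weights with those of BPS in two examples, and Section 4 concludes.

\section{Optimal Multi-Period Weights for an Exponential Utility}

Besides BPS, the closest work known to us is Dolinsky and Zuk (2023), who treat one risky asset with jointly normal price increments, possibly observed with a delay. For $k=1$, $p=0$ and zero interest, formulas (\ref{main}) and (\ref{value}) below are equivalent to their Corollary 1.3(I). They too work with the joint normal density and its precision matrix. They verify optimality by duality, which requires a martingale measure of finite entropy and a lemma that trading gains have mean zero under it. Dolinsky and Zuk (2026) handle Gaussian problems with other information structures through a matrix decomposition obtained from a log-determinant minimization. De\'ak and R\'asonyi (2015) solve the case of one autoregressive price by explicit matrix calculations.

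Replacing a dynamic problem by a static one that is solved anew at each date is in the spirit of the risk-sensitive certainty equivalence principle of Whittle (1981); see also Jacobson (1973). None of these results is used below. We do borrow two standard devices, both carried out in full. One is the period-by-period comparison known as the martingale optimality principle (see, e.g., Hu, Imkeller and M\"uller (2005)). The other is Fisher's identity for the gradient of a marginal log-density (see, e.g., Louis (1982)).

We keep the model and most of the notation of BPS. The vector $\bY_t=(\bX_t',\bz_t')'$ consists of $k\ge1$ returns and $p\ge0$ predictors. Starting from a given $\bY_0$, it satisfies
\begin{equation}\label{VAR}
\bY_t=\tn+\tF\bY_{t-1}+\te_t,\qquad t=1,\dots,T,
\end{equation}
with independent errors $\te_t\sim\mathcal N(\zero,\tS(t))$ and deterministic positive definite $\tS(t)$. The symbols $E_t$, $\Var_t$ and $\Cov_t$ refer to conditioning on $\mathcal F_t=\sigma(\bY_0,\dots,\bY_t)$. The riskless rates $r_{f,t}>-1$ are deterministic, $R_{f,t}=1+r_{f,t}$, and $\eX_t=\bX_t-r_{f,t}\one$ is the excess return. With $\bL=[\bI_k\ \bO_{k,p}]$ we put
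\begin{gather*}
\bF=\bL\tF,\qquad \bS(t)=\bL\tS(t)\bL',\qquad \en_t=\bL\tn-r_{f,t}\one,\\
\tmu_t=\tn+\tF\bY_{t-1},\qquad \emu_t=\en_t+\bF\bY_{t-1}.
\end{gather*}

A strategy is any sequence of $\mathcal F_t$-measurable weight vectors $\bw_t\in\mathbb R^k$, $0\le t\le T-1$. Given $W_0\ne0$, the investor solves
\begin{equation}\label{problem}
\max_{\bw_0,\dots,\bw_{T-1}}E[U(W_T)],\qquad\text{where}\quad W_{t+1}=W_t\big(R_{f,t+1}+\bw_t'\eX_{t+1}\big).
\end{equation}
The expected utility of a strategy may be $-\infty$. Let $\gamma_t=\alpha\prod_{i=t+2}^TR_{f,i}$, where an empty product is one. In terms of the scaled positions $\bu_t=\gamma_tW_t\bw_t$, the wealth equation gives
\begin{equation}\label{gain}
\alpha W_T=\alpha W_0\prod_{i=1}^TR_{f,i}+\sum_{t=0}^{T-1}\bu_t'\eX_{t+1}.
\end{equation}

Finally, we stack the excess returns that are still to come at date $t$:
\[
\bxi_t=(\eX_{t+1}',\dots,\eX_T')',\qquad \mm_t=E_t(\bxi_t),\qquad \bC_t=\Var_t(\bxi_t).
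\]
By (\ref{VAR}), the path $(\bY_{t+1},\dots,\bY_T)$ is an affine function of $\bY_t$ plus a fixed invertible linear function of $(\te_{t+1},\dots,\te_T)$. Given $\mathcal F_t$ it is therefore non-degenerate normal, and $\bC_t$ is positive definite and \emph{deterministic}. For $s>t$ let
\begin{equation}\label{hat}
\hY_{s|t}=E_t(\bY_s\mid\bxi_t=\zero)=E_t(\bY_s)-\Cov_t(\bY_s,\bxi_t)\,\bC_t^{-1}\mm_t .
\end{equation}
This is the forecast of $\bY_s$ given that every asset earns exactly the riskless rate until the horizon. Its first $k$ entries equal $r_{f,s}$.

\begin{theorem}
In the model (\ref{VAR}), with deterministic $r_{f,t}>-1$ and $W_0\neq0$, problem (\ref{problem}) has an almost surely unique solution. It is
\begin{equation}\label{main}
\bw_t^*=\frac{\bu_t^*}{\gamma_tW_t},\qquad\text{where $\bu_t^*$ consists of the first $k$ entries of $\bC_t^{-1}\mm_t$.}
\end{equation}
Written out,
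\begin{align}
\bu_{T-1}^*&=\bS^{-1}(T)\emu_T,\label{w1}\\
\bu_{T-2}^*&=\bL\tS^{-1}(T-1)\big(\tmu_{T-1}-\hY_{T-1|T-2}\big)-\bL\bF'\bS^{-1}(T)\big(\en_T+\bF\hY_{T-1|T-2}\big),\label{w2}
\end{align}
and, for $0\le t\le T-3$,
\begin{equation}\label{w3}
\bu_t^*=\bL\tS^{-1}(t+1)\big(\tmu_{t+1}-\hY_{t+1|t}\big)-\bL\tF'\tS^{-1}(t+2)\big(\tn+\tF\hY_{t+1|t}-\hY_{t+2|t}\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $q_s(\cdot\mid\by)$ be the density of $\mathcal N(\tn+\tF\by,\tS(s))$. The normal density of $\bxi_t$ given $\bY_t=\by_t$ is obtained, at every point, by integrating out the predictors:
\begin{equation}\label{density}
f_t(\bx_{t+1},\dots,\bx_T\mid\by_t)=\int\prod_{s=t+1}^Tq_s(\by_s\mid\by_{s-1})\,d\bz_{t+1}\cdots d\bz_T,
\end{equation}
where $\by_s=((\bx_s+r_{f,s}\one)',\bz_s')'$ for $s>t$. Put $h_t=f_t(\zero\mid\bY_t)>0$ for $t<T$, and $h_T=1$. Let $\bA_t$ be the upper left $k\times k$ block of $\bC_t^{-1}$, which is positive definite, and let $c_t=(2\pi)^{k/2}|\bA_t|^{-1/2}$.

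\emph{Optimality and uniqueness.} For every $\mathcal F_t$-measurable $\bu_t$,
\begin{align}
E_t\big[e^{-\bu_t'\eX_{t+1}}h_{t+1}\big]
&=\int e^{-\bu_t'\bx}f_t(\bx,\zero,\dots,\zero\mid\bY_t)\,d\bx\nonumber\\
&=h_t\int e^{(\bu_t^*-\bu_t)'\bx-\frac12\bx'\bA_t\bx}\,d\bx\nonumber\\
&=c_th_t\exp\Big(\tfrac12(\bu_t-\bu_t^*)'\bA_t^{-1}(\bu_t-\bu_t^*)\Big).\label{key}
\end{align}
The first equality is (\ref{density}) and Tonelli's theorem, since $E_t$ is integration against $q_{t+1}(\cdot\mid\bY_t)$. The second holds because
$f_t(\bxi\mid\bY_t)=h_t\exp(\bxi'\bC_t^{-1}\mm_t-\frac12\bxi'\bC_t^{-1}\bxi)$. The third is the Gaussian integral.

For a given strategy set $J_t=E[h_t\exp(-\sum_{s<t}\bu_s'\eX_{s+1})]\in(0,\infty]$. Then $J_0=h_0$, and by (\ref{gain}) the investor has to minimize $J_T$. Since $c_t$ is deterministic, (\ref{key}) gives $J_{t+1}\ge c_tJ_t$. Equality holds if $\bu_t=\bu_t^*$ almost surely. At the first date where this condition fails, $J_t$ is finite and the inequality is strict. Hence
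\[
J_T\ge h_0c_0\cdots c_{T-1},
\]
with equality if and only if $\bu_t=\bu_t^*$ almost surely for all $t$.

The weights (\ref{main}) realize these positions, because the wealth they generate is almost surely never zero. Indeed, if $W_t\ne0$, then given $\mathcal F_t$ the wealth $W_{t+1}$ is either non-degenerate normal or equal to $R_{f,t+1}W_t\neq0$.

\emph{The explicit form.} Formula (\ref{w1}) is (\ref{main}) for $t=T-1$. For $t\le T-2$, note that $\bu_t^*=h_t^{-1}\nabla_{\bx_{t+1}}f_t(\zero\mid\bY_t)$. We differentiate (\ref{density}) under the integral sign, as its Gaussian decay permits. Only $q_{t+1}$ and $q_{t+2}$ contain $\bx_{t+1}$, so the integrand is multiplied by
\[
\bL\tS^{-1}(t+1)(\tmu_{t+1}-\by_{t+1})-\bL\tF'\tS^{-1}(t+2)(\tn+\tF\by_{t+1}-\by_{t+2}).
\]
At $\bx_{t+1}=\dots=\bx_T=\zero$, the integrand of (\ref{density}) divided by $h_t$ is the density of the predictors given $\mathcal F_t$ and $\bxi_t=\zero$. The multiplier is affine, so integration replaces each $\by_s$ by $\hY_{s|t}$. This is (\ref{w3}). For $t=T-2$ we integrate out $\bz_T$ first, which turns $q_T$ into the $\mathcal N(\en_T+\bF\by_{T-1},\bS(T))$ density at $\bx_T$. The same differentiation then gives (\ref{w2}).
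\end{proof}

The minimum $h_0c_0\cdots c_{T-1}$ found in the proof shows that the maximal expected utility is
\begin{equation}\label{value}
-\Big(|\bC_0|\prod_{t=0}^{T-1}|\bA_t|\Big)^{-1/2}\exp\Big(-\alpha W_0\prod_{i=1}^TR_{f,i}-\frac12\mm_0'\bC_0^{-1}\mm_0\Big).
\end{equation}
All quantities in Theorem 1 are explicit in the model parameters, since for $s,l>t$
\[
E_t(\bY_s)=\tF^{s-t}\bY_t+\sum_{j=0}^{s-t-1}\tF^j\tn,\qquad
\Cov_t(\bY_s,\bY_l)=\sum_{j=t+1}^{\min(s,l)}\tF^{s-j}\tS(j)\big(\tF^{l-j}\big)'.
\]

We can now state the correction precisely. The weights printed in Theorem 1 of BPS are those given by (\ref{w1})--(\ref{w3}) after the substitution
\begin{equation}\label{subst}
\hY_{s|t}=\begin{pmatrix}r_{f,s}\one\\ E_t(\bz_s\mid\bxi_t=\zero)\end{pmatrix}
\quad\longmapsto\quad
r_{f,s+1}\bL'\one=\begin{pmatrix}r_{f,s+1}\one\\ \zero\end{pmatrix}.
\end{equation}
We call them the BPS weights. The change in the upper block is only a shift of an index, and it disappears for a constant rate. The change in the lower block is the substantial one, as it sets the forecast of the predictors to zero. It does not arise in the following case.

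\begin{corollary}
Under the assumptions of Theorem 1 let $p=0$. Then, for $0\le t\le T-2$,
\[
\bw_t^*=\frac1{\gamma_tW_t}\Big(\bS^{-1}(t+1)\emu_{t+1}-\bF'\bS^{-1}(t+2)\big(\en_{t+2}+r_{f,t+1}\bF\one\big)\Big).
\]
If the riskless rate is also constant, the BPS weights are optimal.
\end{corollary}

\begin{proof}
Here $\bL=\bI_k$ and $\hY_{s|t}=r_{f,s}\one$. Insert this into (\ref{w2}) and (\ref{w3}), and compare with (\ref{subst}).
\end{proof}

When the returns do not depend on the past, the predictors drop out, whatever their correlation with the current returns.

\begin{corollary}
Under the assumptions of Theorem 1 let $\bF=\bO$. Then, for every $p$ and $0\le t\le T-1$,
\[
\bw_t^*=\frac1{\gamma_tW_t}\bS^{-1}(t+1)\en_{t+1}.
\]
\end{corollary}

\begin{proof}
The matrix $\bC_t$ is block diagonal with first block $\bS(t+1)$, and $\mm_t$ begins with $\en_{t+1}$. Apply (\ref{main}).
\end{proof}

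For identically distributed returns without predictors, this is the formula quoted, with the correct index of the riskless rate, in Proposition 1 of Bauder et al.\ (2017).

The last corollary describes a market in which the BPS weights are correct for every $p$.

\begin{corollary}
Under the assumptions of Theorem 1 let $r_{f,t}=r_f$ be constant. Suppose that at each date $t\le T-2$ the investor may also take, at no cost, arbitrary $\mathcal F_t$-measurable positions in $p$ contracts that pay $\bz_{t+1}$ at date $t+1$. Then the optimal strategy is almost surely unique, and its weights in the $k$ original assets are the BPS weights.
\end{corollary}

\begin{proof}
For $s<T$ the traded payoff is now $\bY_s-r_f\bL'\one$. Use it in place of $\eX_s$ in (\ref{gain}) and in $\bxi_t$. The proof of Theorem 1 applies with blocks of size $k+p$ for these periods and with only $\bz_T$ integrated out in (\ref{density}). Differentiating in the first $k$ coordinates again gives (\ref{w1})--(\ref{w3}) for the original assets. These formulas contain $\hY_{s|t}$ only for $s<T$, and for such $s$ the condition $\bxi_t=\zero$ now forces $\hY_{s|t}=r_f\bL'\one$. This is (\ref{subst}).
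\end{proof}

\section{Comparison Study}

We return to the original market and show that the correction is needed even for a constant riskless rate. In both examples $k=p=1$ and $r_{f,t}=0$. The first one does not rely on Theorem 1.

\begin{example}
Let $T=2$ and
\[
\tF=\bO,\qquad \tn=\begin{pmatrix}0\\1\end{pmatrix},\qquad \tS(1)=\tS(2)=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.
\]
The returns are independent standard normal variables. The BPS weights are given by $\alpha W_0w_0=\bL\tS^{-1}(1)\tn=-2/3$ and $w_1=0$. Their expected utility is
\[
-e^{-\alpha W_0}E\big[e^{2X_1/3}\big]=-e^{2/9}e^{-\alpha W_0}.
\]
Holding only the riskless asset yields the larger value $-e^{-\alpha W_0}$. So the BPS weights are not optimal.
\end{example}

BPS also conclude that only the error covariances of the two coming periods enter the current weights. By Corollary 1 this is true for $p=0$. The second example shows that it can fail for $p=1$, so no correct general formula has this property.

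\begin{example}
Let $T=3$, $\bY_0=\zero$, $\tS(1)=\tS(2)=\bI_2$, $\tS(3)=\sigma^2\bI_2$, and
\[
X_t=1+z_{t-1}+\varepsilon_t,\qquad z_t=\tfrac12X_{t-1}+\eta_t,\qquad \te_t=(\varepsilon_t,\eta_t)'.
\]
Then $X_1=1+\varepsilon_1$, $X_2=1+\eta_1+\varepsilon_2$ and $X_3=1+\frac12X_1+\eta_2+\varepsilon_3$. Since $X_2$ is independent of $(X_1,X_3)$,
\[
\log f_0(x,0,0\mid\bY_0)=\text{const}-\frac{(x-1)^2}{2}-\frac{(1+x/2)^2}{2(1+\sigma^2)}.
\]
By Theorem 1 the optimal scaled position is the derivative at $x=0$, that is,
\[
\alpha W_0w_0^*=1-\frac1{2(1+\sigma^2)}.
\]
It depends on $\tS(3)$, whereas the BPS weights give $\alpha W_0w_0=1$ for every $\sigma>0$.
\end{example}

\section{Summary}

In a non-degenerate Gaussian VAR(1) market with a deterministic riskless rate, the unconstrained problem for an exponential utility is settled by the identity (\ref{key}) for the density of the future excess returns at zero. This identity yields the optimal weights, their uniqueness among all adapted strategies and the optimal value. One differentiation brings the weights into the form used by BPS.

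The theorem printed by BPS is false in general, and it becomes true once $r_{f,s+1}\bL'\one$ is replaced by the forecast $\hY_{s|t}$. For a constant riskless rate no replacement is needed if there are no predictors, or if the predictors can be traded as in Corollary 3. The argument relies on the conditional covariance matrices being deterministic, so it does not cover stochastic volatility.

\begin{thebibliography}{99}

\bibitem{BBPS} Bauder, D., Bodnar, T., Parolya, N., and Schmid, W. (2017), Bayesian inference of the multi-period optimal portfolio for an exponential utility, arXiv:1705.06533.

\bibitem{BPS} Bodnar, T., Parolya, N., and Schmid, W. (2012), On the exact solution of the multi-period portfolio choice problem for an exponential utility under return predictability, arXiv:1207.1037. Journal version: \textit{European Journal of Operational Research} \textbf{246} (2015), 528--542.

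\bibitem{DR} De\'ak, S., and R\'asonyi, M. (2015), An explicit solution for optimal investment problems with autoregressive prices and exponential utility, \textit{Applicationes Mathematicae} \textbf{42}, 379--401.

\bibitem{DZ1} Dolinsky, Y., and Zuk, O. (2023), Exponential utility maximization in a discrete time Gaussian framework, arXiv:2305.18136.

\bibitem{DZ2} Dolinsky, Y., and Zuk, O. (2026), A unique inverse decomposition of positive definite matrices under linear constraints, arXiv:2601.18662.

\bibitem{HIM} Hu, Y., Imkeller, P., and M\"uller, M. (2005), Utility maximization in incomplete markets, \textit{The Annals of Applied Probability} \textbf{15}, 1691--1712.

\bibitem{J} Jacobson, D. H. (1973), Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, \textit{IEEE Transactions on Automatic Control} \textbf{18}, 124--131.

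\bibitem{L} Louis, T. A. (1982), Finding the observed information matrix when using the EM algorithm, \textit{Journal of the Royal Statistical Society, Series B} \textbf{44}, 226--233.

\bibitem{Ma} Markowitz, H. (1952), Portfolio selection, \textit{The Journal of Finance} \textbf{7}, 77--91.

\bibitem{Me} Merton, R. C. (1969), Lifetime portfolio selection under uncertainty: the continuous-time case, \textit{Review of Economics and Statistics} \textbf{51}, 247--257.

\bibitem{Mo} Mossin, J. (1968), Optimal multiperiod portfolio policies, \textit{The Journal of Business} \textbf{41}, 215--229.

\bibitem{S} Samuelson, P. A. (1969), Lifetime portfolio selection by dynamic stochastic programming, \textit{Review of Economics and Statistics} \textbf{51}, 239--246.

\bibitem{W} Whittle, P. (1981), Risk-sensitive linear/quadratic/Gaussian control, \textit{Advances in Applied Probability} \textbf{13}, 764--777.

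\end{thebibliography}
\end{document}
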